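# On the Complexity of Checking Soundness of Atomic Blocks over Anonymous Synchronization Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic blocks simplify proofs of parameterized concurrent programs, provided they are *sound*: every interleaving must commute into an interleaving of the program that interrupts no block. Enea, Farzan and Klumpp showed that soundness is decidable in polynomial time without synchronization, and asked which synchronization mechanisms can be accommodated. We determine the complexity for every *anonymous object type*, that is, every prefix-closed specification $K$ over finitely many operations that ignores thread identities. Programs may declare any number of objects, in any reachable initial states, and may branch on their operations. The semi-commutativity relation is part of the input.

There are exactly four cases. The problem is in P if $K$ imposes no constraint, coNP-complete for every other permutation-closed $K$, $\Pi_2^p$-complete for every other subword-closed $K$, and undecidable for all remaining $K$. Thus soundness is decidable precisely when no operation can enable others. In particular, it is undecidable for programs with thirteen one-shot latches and a single block of two actions.

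## 1 Introduction

A *reduction* keeps a representative subset of the interleavings of a concurrent program, so that a proof needs to consider only those. The most widely used reductions declare pieces of code atomic. They go back to Lipton [13] and underlie deductive verifiers such as Civl [11] and Anchor [9]. These tools justify a block by mover reasoning, which sometimes rejects a block that is in fact sound.

Enea, Farzan and Klumpp [6] study the exact soundness problem for parameterized programs and *natural reductions*, which consist of atomic blocks and global rendezvous points. Without synchronization, they decide it in polynomial time. For an arbitrary synchronization mechanism, they reduce coverability to unsoundness of atomic blocks, and derive coNP-hardness for locks. They give no upper bound in the presence of synchronization. They close by asking whether some lighter mechanism, such as permissions, might retain a polynomial algorithm.

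In this paper, we answer this question for atomic blocks and all anonymous shared objects at once. An object type is given by the set $K$ of its legal operation sequences. This covers permissions, latches, futures, semaphores, shared variables and channels over finite data. We do not assume that $K$ is regular, or even decidable. The complexity depends only on how operations can affect one another (Theorem 3.1):

- If they never do, the problem is in **P**. This is the case solved in [6].
- If they can exclude one another, but their order is irrelevant, it is **coNP-complete**.
- If their order matters, but no operation ever enables others, it is **$\Pi_2^p$-complete**.
- If an operation can enable others, so that one thread can wait for another, it is **undecidable**.

The last case shows that coverability does not govern the problem. For one-shot latches, coverability is in P, yet the sound atomic blocks are not recursively enumerable. Hence no proof system with checkable proofs captures exactly the sound blocks. This holds even though the shared synchronization state changes at most thirteen times in any execution.

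The difficulty is that the representative of an interleaving must itself obey the synchronization. In the third case, we show that an execution of polynomial length, together with a symbolic treatment of all further threads, suffices to test this. In the fourth, we build a program in which a representative exists whenever the threads fail to simulate a counter machine faithfully.

We use the program model of [6]. In particular, commutativity need not be symmetric, and a thread may choose between synchronization operations without performing an ordinary action. Our lower bounds use both features. Mechanisms that inspect thread identities, including the owner-checked locks of [6], lie outside the classification. Our upper bounds concern atomic blocks only.

Where the text gives a proof sketch, the complete proof is in the appendix.

## 2 Parameterized Programs and Reductions

A *subword* of a sequence is obtained by deleting any number of its letters.

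### 2.1 Parameterized Programs

**Definition 2.1.** An *object type* is a nonempty prefix-closed language $K$ over a finite alphabet $\Gamma$, such that every letter occurs in some word of $K$.

A letter stands for a method call together with its result.

**Definition 2.2.** A *$K$-program* $P$ consists of finitely many *objects* $x$, each with an explicitly given *initial history* $\iota_x\in K$, and a *thread template* $G$. The template is a finite graph with locations $\mathbb L$, among them $\ell_{\mathsf{init}}\ne\ell_{\mathsf{exit}}$. Each edge is labelled by an *action* or by an *operation* $x.\gamma$ with $\gamma\in\Gamma$.

As in [6], each action labels at most one edge. We write $\Sigma$ for the set of actions of $G$. A sequence of operations is *legal* if, for every object $x$, the word $\iota_x$ followed by the letters applied to $x$ belongs to $K$. This defines a synchronization alphabet in the sense of [6].

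A *step* is an edge together with a thread index. An *execution* is a finite sequence of steps such that its operations form a legal sequence, and the steps of each participating thread form a path from $\ell_{\mathsf{init}}$ to $\ell_{\mathsf{exit}}$. There is no bound on the number of threads. Steps labelled by actions are *events*. The *interleaving* of an execution is its subsequence of events, and $\mathcal L(P)$ is the set of all interleavings.

### 2.2 Reductions

Fix a semi-commutativity relation $I\subseteq\Sigma^2$, and let $D=\Sigma^2\setminus I$. We say that $\tau'$ *covers* $\tau$, written $\tau\sqsubseteq\tau'$, if $\tau'$ arises from $\tau$ by repeatedly replacing adjacent events $a\,b$ of different threads, with $(a,b)\in I$, by $b\,a$.

For events $e,e'$ with actions $a,b$, write $e\to e'$ if $e$ precedes $e'$ and either they belong to the same thread or $(a,b)\in D$. Then $\tau\sqsubseteq\tau'$ holds if and only if $\tau'$ is a permutation of $\tau$ that keeps all pairs $e\to e'$ in order. Indeed, no permitted swap reverses such a pair, and sorting $\tau$ into $\tau'$ by adjacent swaps exchanges only the reversed pairs, once each.

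An *atomic fusion* $\mathcal F$ presents $G$ as the result of replacing some edges of a template $G'$ by graphs, the *block bodies*. Bodies contain only actions, and may have branches and loops. No edge of a body enters its initial location or leaves its exit location; if necessary, we pad the body with actions that commute with everything. The locations of $G'$ are called *outer*.

A *unit* is the set of events of one traversal of a body, or a single event outside all bodies. An interleaving or execution is *serial* if each unit is contiguous in it.

**Definition 2.3.** $\mathcal F$ is *sound* wrt. $I$ if every $\tau\in\mathcal L(P)$ is covered by a serial $\tau'\in\mathcal L(P)$. We call such a $\tau'$ a *representative* of $\tau$.

Every serial interleaving of $P$ comes from a serial execution: operations that interrupt a unit belong to other threads, and can be moved in front of it. Hence Definition 2.3 agrees with [6, Definition 3.3].

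## 3 Four Classes of Synchronization

For a fixed type $K$, let $\mathrm{Sound}(K)$ be the problem of deciding, given a $K$-program $P$, a fusion $\mathcal F$ and a relation $I$, whether $\mathcal F$ is sound.

**Theorem 3.1.** *Let $K\subseteq\Gamma^*$ be an object type.*

1. *If $K=\Gamma^*$, then $\mathrm{Sound}(K)$ is in P.*
2. *If $K\neq\Gamma^*$ is closed under permutations, then $\mathrm{Sound}(K)$ is coNP-complete.*
3. *If $K$ is closed under subwords but not under permutations, then $\mathrm{Sound}(K)$ is $\Pi_2^p$-complete.*
4. *If $K$ is not closed under subwords, then $\mathrm{Sound}(K)$ is not recursively enumerable. This holds already for thirteen objects and one block of two actions.*

A permutation-closed type is subword-closed, since any subword can be permuted to the front. So exactly one case applies to each $K$.

**Example 3.2.** The following table classifies some familiar types.

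| Type | Legal sequences | Soundness |
|---|---|---|
| Consumable permission | $\varepsilon+\mathit{take}$ | coNP-complete |
| Agreement on a bit | $0^*+1^*$ | coNP-complete |
| Gate that closes for good | $\mathit{enter}^*\,\mathit{close}^*$ | $\Pi_2^p$-complete |
| Ballot register, $m\ge2$ | $1^*2^*\cdots m^*$ | $\Pi_2^p$-complete |
| One-shot latch | $\varepsilon+\mathit{set}\,(\mathit{set}+\mathit{wait})^*$ | undecidable |
| Semaphore, Boolean variable, FIFO channel | as usual | undecidable |

Section 4 proves cases 1–3, and Section 5 proves case 4.

## 4 Deciding Soundness without Waiting

Throughout this section, $K$ is closed under subwords. Deleting operations thus preserves legality.

### 4.1 Cycles of Units

The *unit graph* of an execution has an edge $U\to U'$ between distinct units if $e\to e'$ for some $e\in U$ and $e'\in U'$. We call the execution *acyclic* if this graph is. Serial sequences covering its interleaving correspond to topological orders of the graph. Soundness therefore requires all executions to be acyclic.

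**Lemma 4.1.** *If some execution is not acyclic, then some execution of polynomial length is not acyclic.*

*Proof (sketch).* As for conflict serializability [4], a shortest cycle has $O(|\Sigma|)$ edges. Keep the events that witness it, delete all other threads, and erase loops. ∎

**Proposition 4.2.** *If $K$ is closed under permutations, then $\mathrm{Sound}(K)$ is in coNP. If $K=\Gamma^*$, it is in P.*

*Proof.* Given an acyclic execution, sort its units topologically. Place each operation just before the next unit of its thread, or at the end if there is none. This only permutes the operations, so it yields a serial execution. Hence $\mathcal F$ is sound exactly if all executions are acyclic, and Lemma 4.1 gives the coNP bound.

If $K=\Gamma^*$, relabel each operation edge by a fresh action that commutes with everything. The new units are adjacent only to units of their own threads, so acyclicity is unaffected. Soundness for programs without synchronization is in P [6, Proposition 4.3 and Theorem 4.5]. ∎

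### 4.2 Schedules

When the order of operations matters, acyclicity is no longer enough. By Higman's lemma [12], $K$ is regular. Let $h$ be the number of its nonempty residuals $w^{-1}K=\{v\mid wv\in K\}$. The *state* of an object is the residual of its history. Subword closure gives $(w\gamma)^{-1}K\subseteq w^{-1}K$.

An enabled operation is *idle* if it leaves the state unchanged, and *effective* otherwise. Since states only shrink, a legal sequence contains at most $H$ effective operations, where $H$ is $h$ times the number of objects.

A *plan* $\theta=o_1\dots o_k$ is a legal sequence consisting only of effective operations. Thus $k\le H$. Let $O_j$ be the set of operations that are idle after $o_1\dots o_j$. All subwords of words in
$$O_0^*\,o_1\,O_1^*\cdots o_k\,O_k^* \tag{4.1}$$
are legal.

**Definition 4.3.** A *timed path* for $\theta$ is a path from $\ell_{\mathsf{init}}$ to $\ell_{\mathsf{exit}}$ whose edges carry nondecreasing *levels* from $\{0,\frac12,1,\dots,k\}$, such that:

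- actions have integer levels, and the level is constant on each unit;
- an operation at an integer level $j$ belongs to $O_j$;
- an operation at level $j-\frac12$ is $o_j$.

**Definition 4.4.** A *schedule* of an execution consists of a plan and, for each thread with at least one event, a timed path with the same sequence of actions. Writing $\lambda(e)$ for the resulting level of event $e$, we require:

- (i) each non-integer level is used at most once in total;
- (ii) $e\to e'$ implies $\lambda(e)\le\lambda(e')$.

A timed path may use other operations than the thread originally did.

**Lemma 4.5.** *The interleaving of an execution has a representative if and only if the execution is acyclic and has a schedule.*

*Proof.* Take a serial execution of a representative. Its order of units shows acyclicity. Let its effective operations $o_1,\dots,o_k$ be the plan. Give $o_j$ level $j-\frac12$, and give every other step the number of effective operations before it. Dropping threads without events leaves a schedule.

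Conversely, sort the edges of all timed paths by level. Within an integer level, sort the units by a fixed topological order. Place each operation of that level just before its thread's next unit of that level, or at the end of the level if there is none. The operations are legal by (4.1) and (i). The result is serial, and preserves $\to$ by (ii). ∎

### 4.3 From All Executions to Short Executions

At most $H$ threads of an execution perform effective operations. We handle the other threads symbolically.

Let $\rho$ be an execution with $n$ steps. For $0\le p\le n$, *slot* $p$ is the point after $p$ steps. A *guest* of $\rho$ is a path from $\ell_{\mathsf{init}}$ to $\ell_{\mathsf{exit}}$ with at least one action, whose edges are assigned nondecreasing slots, such that each operation is idle at its slot. Inserting finitely many guests into $\rho$ as new threads gives an execution.

A *threshold* is a map $\varphi:\Sigma\to\{0,\dots,k\}$. It records the least level that later occurrences of each action may take. A level $j$ *fits* an action $a$ *between* $\varphi$ and $\varphi'$ if
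$$\varphi(a)\le j\qquad\text{and}\qquad j\le\varphi'(b)\ \text{ for all } b \text{ with }(a,b)\in D .$$
If $\varphi'=\varphi$, we say that $j$ fits $a$ *under* $\varphi$.

**Definition 4.6.** A *robust schedule* of $\rho$ is a schedule together with thresholds $\varphi_0\le\dots\le\varphi_n$, ordered pointwise, such that:

- (R1) if step $p$ is an event, its level fits its action between $\varphi_{p-1}$ and $\varphi_p$;
- (R2) for every guest, there is a timed path with the same actions and only integer levels, in which the level of each action fits under the threshold of that action's slot.

**Lemma 4.7.** *If every execution has a schedule, then every execution has a robust schedule.*

*Proof (sketch).* Insert many copies of sufficiently many guests into $\rho$, and take a schedule of the result. The thresholds it induces change only a bounded number of times. Some copy of each guest therefore sees a constant threshold within each slot, and uses only integer levels. ∎

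**Lemma 4.8.** *Given $\rho$, a plan and thresholds, (R2) can be checked in polynomial time.*

*Proof (sketch).* It is optimal to give each unit the least possible level. So (R2) is the inclusion of a nondeterministic automaton in a deterministic one, both of polynomial size. ∎

**Lemma 4.9.** *For every acyclic execution $\sigma$ there is an execution $\rho$, of length polynomial in the size of $P$, such that $\sigma$ has a schedule if $\rho$ has a robust schedule.*

*Proof (sketch).* Keep only the threads that perform effective operations. Cut $\sigma$ into polynomially many stretches in which each of them stays in one strongly connected component. Replace each stretch by many repetitions of a short tour of these components. In a robust schedule, levels and thresholds are constant on some repetition. That repetition shows how to schedule the whole original stretch, and (R2) handles the deleted threads. ∎

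**Theorem 4.10.** *If $K$ is closed under subwords, then $\mathrm{Sound}(K)$ is in $\Pi_2^p$.*

*Proof.* Let $N$ be the larger of the bounds in Lemmas 4.1 and 4.9. We claim that $\mathcal F$ is sound if and only if every execution of length at most $N$ is acyclic and has a robust schedule.

Necessity follows from Lemmas 4.5 and 4.7. For sufficiency, all executions are acyclic by Lemma 4.1, have schedules by Lemma 4.9, and thus have representatives by Lemma 4.5.

Erasing loops that consist only of operations brings a robust schedule to polynomial size. It can then be checked in polynomial time by Lemma 4.8. ∎

### 4.4 Matching Lower Bounds

Let $K\ne\Gamma^*$. Every single letter belongs to $K$, so a shortest word outside $K$ has the form $w_1w_2$ with nonempty $w_1,w_2\in K$. All objects in this subsection have the empty initial history. Let $\mathsf{shut}(x)$ apply the letters of $w_1$ to $x$, and let $\mathsf{pass}(x)$ apply those of $w_2$. By subword closure:

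> (∗) No execution contains a complete $\mathsf{shut}(x)$ followed by a complete $\mathsf{pass}(x)$.

Let $\psi$ be a CNF formula in which every variable occurs with both signs. Take one object for each literal occurrence. The code $\mathsf{assign}(y,v)$ shuts all occurrences falsified by $y=v$. For a set $Y$ of variables, $\mathsf{solve}(Y)$ first chooses a value $v$ for each $y\in Y$ and runs $\mathsf{assign}(y,v)$. It then chooses one occurrence in each clause and passes it.

By (∗), a thread that has assigned all variables can complete these passes only if its assignment satisfies $\psi$. If it does, and the thread runs alone, it can complete them.

**Proposition 4.11.** *If $K\neq\Gamma^*$ is closed under subwords, then $\mathrm{Sound}(K)$ is coNP-hard.*

*Proof.* The template has two branches: the block $a_1a_2$, and $\mathsf{solve}(Y);c$, where $Y$ contains all variables. Let $D=\{(a_1,c),(c,a_2)\}$. If $\psi$ is satisfiable, then $a_1\,c\,a_2$ is an interleaving with a cycle. Otherwise $c$ never occurs, and the blocks commute freely. ∎

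**Theorem 4.12.** *If $K$ is closed under subwords but not under permutations, then $\mathrm{Sound}(K)$ is $\Pi_2^p$-hard.*

*Proof.* Moving letters to the front generates all permutations. Hence there are words $r,s$ and a letter $\gamma$ with $r\gamma s\in K$ and $\gamma rs\notin K$.

We reduce from the $\Pi_2^p$-complete problem of deciding $\forall X\exists Y\,\psi$ [15]. Take further objects $f,q_1,q_2$, and $d_{x,0},d_{x,1}$ for $x\in X$. The template has three branches.

- Branch $A$ is the block $a_1a_2$.
- Branch $B$ performs the action $b$, and then applies $rs$ to $f$.
- Branch $C$ proceeds as follows.
  1. It runs $\mathsf{shut}(q_1);\mathsf{pass}(q_2)$.
  2. For each $x\in X$, it chooses $v\in\{0,1\}$, performs an action $x^v$, and runs $\mathsf{shut}(d_{x,1-v});\mathsf{pass}(d_{x,v});\mathsf{assign}(x,v)$.
  3. It runs either $f.\gamma$ or $\mathsf{solve}(Y)$.
  4. It performs the action $c$.

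Let $D=\{(a_1,b),(c,a_2)\}$.

Suppose some assignment of $X$ has no satisfying extension. Run one thread per branch. Let the $C$-thread choose this assignment. Continue with $a_1$, then $b$, then $r\gamma s$ on $f$, then $c$ and $a_2$. In a representative, $c$ precedes the block and $b$ follows it. The $C$-thread cannot use $f.\gamma$, since $\gamma rs\notin K$. It cannot complete $\mathsf{solve}(Y)$ either. So the block is unsound.

Now suppose the quantified formula is true, and consider any execution, with $n$ threads in branch $C$. They all choose the same assignment of $X$. Indeed, if two disagree on $x$, the one that first finishes shutting $d_{x,0}$ or $d_{x,1}$ does so before the other starts passing that object, contrary to (∗).

The histories of $q_1$ and $q_2$ provide a legal shuffle of $n$ copies of $w_1$, and one of $n$ copies of $w_2$. Run the $C$-threads in lockstep, using these shuffles for each $\mathsf{shut}$ and $\mathsf{pass}$. All of them take $\mathsf{solve}(Y)$, with the same satisfying extension and the same true literal occurrences. Each object is used in at most one such shuffle, so this is legal.

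Next run the blocks one by one, then all actions $b$, and finally the operations of the $B$-threads in their original order. These operations form a subword of a legal sequence. We obtain a representative. ∎

## 5 Reduction Soundness in the Presence of Waiting

Now let $K$ be any type that is not closed under subwords. We first extract a signal from $K$. Some care is needed, because many waiting threads must not be able to release one another.

**Lemma 5.1.** *There are $r\in K$, a letter $u$ and a nonempty word $z$ such that $ruz\in K$ and the following holds: if $rv\in K$ and $v$ starts with the first letter of $z$, then $z$ is not a subword of $v$.*

*Proof.* Choose $r,u,z$ with $ruz\in K$, $rz\notin K$ and $|z|$ minimal. Prefix closure gives $r\in K$ and $z\ne\varepsilon$. By minimality, a letter followed by fewer than $|z|$ letters can be deleted from any word of $K$ without leaving $K$.

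Suppose $v$ is a counterexample. Embed $z$ in $v$ using the first letter of $v$, and truncate $v$ after the embedding. Delete its unused letters from right to left. Each is followed by a proper suffix of $z$ when it is deleted. Hence $rz\in K$, a contradiction. ∎

Give all objects the initial history $r$. Let $\mathsf{post}(x)$ be $x.u$, and let $\mathsf{wait}(x)$ apply the letters of $z$ to $x$. The lemma gives:

- (S1) One $\mathsf{post}(x)$ followed by one $\mathsf{wait}(x)$ is legal.
- (S2) As long as $x$ is accessed only through $\mathsf{post}$ and $\mathsf{wait}$, no $\mathsf{wait}(x)$ completes before some $\mathsf{post}(x)$ has occurred.

**Theorem 5.2.** *If $K$ is not closed under subwords, then non-halting of two-counter machines reduces to $\mathrm{Sound}(K)$. The reduction uses thirteen objects and one block of two actions.*

**The machine.** Each transition $t$ of a two-counter machine $\mathcal M$ has an instruction $\mathit{ins}(t)\in\{\mathit{inc}_k,\mathit{dec}_k,\mathit{zero}_k\mid k=1,2\}$. Decrements block at zero. Write $t\leadsto t'$ if the target state of $t$ is the source state of $t'$.

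There are distinct transitions $t_{\mathsf s}$ and $t_{\mathsf h}$. The machine *halts* if there is a sequence $t_{\mathsf s}=t_0\leadsto\dots\leadsto t_n=t_{\mathsf h}$ such that the instructions of $t_0,\dots,t_{n-1}$ can be executed from some counter values. We assume that every sequence from $t_{\mathsf s}$ to $t_{\mathsf h}$ tests both counters for zero at its start, and again just before $t_{\mathsf h}$. Non-halting is not recursively enumerable [14].

**Turns.** A *turn* $s$ consists of two actions $\mathsf{begin}(s)$ and $\mathsf{end}(s)$, with an *inner location* between them. The template has the following disjoint branches from $\ell_{\mathsf{init}}$ to $\ell_{\mathsf{exit}}$. Brackets name locations.

- For each transition $t$, a *control branch* of three turns: $\mathit{open}_t\ [\mathit{ready}_t]\ \mathit{go}_t\ [\mathit{active}_t]\ \mathit{close}_t$.
- For $k=1,2$, a branch of two turns $\mathit{inc}_k\ [\mathit{held}_k]\ \mathit{dec}_k$, and a branch with the single turn $\mathit{zero}_k$.
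- Branch $A$, which is the block $a_1a_2$.
- Branch $B$, which is $b\ [\ell_B]\ b'$.
- Branch $C$, which is $\mathsf{wait}(f);c$.

Counter $k$ is represented by the number of threads at $\mathit{held}_k$. Define a relation $\prec$ on turns by
$$\mathit{go}_t\prec \mathit{ins}(t),\qquad \mathit{ins}(t)\prec\mathit{open}_{t'},\qquad \mathit{open}_{t'}\prec\mathit{close}_t$$
for all $t,t'$, and by $\mathit{close}_t\prec\mathit{go}_{t'}$ whenever $t\leadsto t'$. Let
$$D=\{(\mathsf{end}(s),\mathsf{begin}(s'))\mid s\prec s'\}\ \cup\ \{(a_1,b),(c,a_2)\}.$$

**Clashes.** A thread *sits at* the location reached by its latest event. A sequence of events has a *clash* if, after some prefix and for some $j$, one thread sits in $X_j$ and another sits in $Y_j$:

| $j$ | $X_j$ | $Y_j$ |
|---|---|---|
| 1 | all inner locations | all inner locations |
| 2 | inner locations of all $\mathit{go}_t$ | all $\mathit{ready}_t$ and $\mathit{active}_t$ |
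| 3 | inner locations of $\mathit{dec}_1,\mathit{dec}_2$ | all $\mathit{active}_t$ where $\mathit{ins}(t)$ is an increment |
| 4 | inner location of $\mathit{zero}_1$ | $\mathit{held}_1$ |
| 5 | inner location of $\mathit{zero}_2$ | $\mathit{held}_2$ |

**Optional loops.** The objects are $f,p,q$, and $g_j,h_j$ for $j=1,\dots,5$. We attach the following loops, each through its own fresh locations:

- at each location of $X_j$: $\mathsf{post}(g_j);\mathsf{wait}(h_j)$, followed by an arbitrary sequence of operations on $f$;
- at each location of $Y_j$: $\mathsf{wait}(g_j);\mathsf{post}(h_j)$;
- at the inner location of $\mathit{go}_{t_{\mathsf s}}$: $\mathsf{post}(p)$;
- at the inner location of $\mathit{go}_{t_{\mathsf h}}$: $\mathsf{wait}(p);\mathsf{post}(q)$;
- at $\ell_B$: $\mathsf{wait}(q);\mathsf{post}(f)$.

*Proof of Theorem 5.2 (sketch).* Once the start and halt transitions have appeared, the order $a_1\,b\,c\,a_2$ is possible. A representative needs $c$ before $b$, so a thread outside branch $B$ must release $\mathsf{wait}(f)$. This is possible exactly if the turns can be commuted into a clash. If they cannot, they spell out a halting run. ∎

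Theorem 5.2 completes the proof of Theorem 3.1. We add three observations.

**Coverability.** For latches, coverability is in P. Compute the reachable locations by saturation, allowing $x.\mathit{wait}$ once $x$ is initially set or an edge $x.\mathit{set}$ is reachable. Fresh threads can then cover any multiset of these locations. So the reduction from coverability in [6, Theorem 4.2] has no converse.

**Bounded numbers of threads.** For latches, soundness becomes decidable if the number of threads is bounded. The number of effective operations is again bounded. Lemma 4.5 then holds with the same proof, provided schedules use every non-integer level exactly once and may include threads without events. Both of its conditions are MSO-definable on interleavings, with one set variable per level, and $\mathcal L(P)$ is regular. Parameterization, which makes the unsynchronized problem easier [6], is thus the cause of undecidability here.

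**Synchronous reductions.** In Theorems 4.12 and 5.2, the block serves only to force $c$ before $b$. Deleting branch $A$ and inserting a global rendezvous point before $b$ has the same effect, and the representatives we construct already run the $B$-threads last. Both lower bounds therefore hold for one syntactically inserted rendezvous point. Here the injectivity condition of [6, Definition 3.4] must be read for the projection that keeps both actions and operations, since our templates branch on operations.

## 6 Related Work

The closest work is [6], which provides the model, the polynomial case, and the idea of proving hardness by placing a dependence chain behind a reachability question. We reuse that idea in Proposition 4.11. Gangamreddypalli, Enea and Qadeer [10] extend mover reasoning to structured programs, and obtain sufficient conditions for soundness.

Conflict serializability corresponds to acyclicity in Section 4.1. It is in PSPACE for boundedly many finite-state threads [2], and EXPSPACE-complete for unboundedly many [4]. Farzan and Madhusudan [8] study the complexity of predicting violations. Serializability does not ask whether the serial order can be realized by the program's hidden synchronization. Our last two cases arise from that requirement.

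We take two ideas from Bouajjani, Emmi, Enea and Hamza [4]: bounding the length of conflict cycles, and representing counters by pending threads, as in their proof that linearizability is undecidable. Copying threads is a standard argument in parameterized verification [7]. The tours in Lemma 4.9 are inspired by the description of subword-closed languages through simple regular expressions [1].

Černý et al. [5] reduce the comparison of preemptive and non-preemptive semantics to inclusion of regular languages modulo commutation, which is undecidable in general [3]. That phenomenon already occurs for finite-state systems. It does not account for the latch case, whose bounded-thread version is decidable.

## 7 Conclusion

We have classified the soundness problem for atomic blocks over all anonymous object types. It is decidable exactly for the subword-closed types, and then lies in $\Pi_2^p$. Unless P = NP, no type that constrains executions admits a polynomial algorithm when the number of objects is unbounded. For types that support waiting, a verifier must give up completeness or restrict its inputs.

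Several restrictions remain to be classified: symmetric commutativity, templates whose actions determine their operations, and a fixed number of objects in cases 2 and 3. Mechanisms that use thread identities, and upper bounds for rendezvous points in the presence of objects, are also not covered here.

## A Proofs for Section 4

### Proof of Lemma 4.1

Take a shortest cycle $U_1\to\dots\to U_n\to U_{n+1}=U_1$, with witnesses $e_j\to e'_j$, where $e_j\in U_j$ and $e'_j\in U_{j+1}$. Call an edge *internal* if both units belong to one thread. No two consecutive edges are internal, since program order would give a shortcut.

Suppose three non-internal edges have source events with the same action. Let $e_j$ be the earliest of these events. One of the other two, say $e_k$, satisfies $U_{k+1}\ne U_j$. Then $e_j\to e'_k$, so the edge $U_j\to U_{k+1}$ shortens the cycle. Hence at most $2|\Sigma|$ edges are non-internal, and $n\le4|\Sigma|$.

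Mark the witnesses, and the first and last event of each $U_j$. Delete all threads without marks. In each remaining thread, erase loops in the path segments delimited by the marks. This only deletes steps, so the result is an execution. Its length is $O(|\Sigma|\cdot|\mathbb L|)$. The marked events keep their order and their grouping into units, so the cycle remains. ∎

### Proof of Lemma 4.7

Fix $\rho$. Condition (R2) depends only on the tuple $(\theta,\varphi_0,\dots,\varphi_n)$, and there are finitely many such tuples. For each tuple violating (R2), choose a violating guest. Let $\mathcal W$ be the finite set of chosen guests.

Divide each slot into $H|\Sigma|+1$ consecutive *cells*. For each guest in $\mathcal W$ and each way of selecting one cell per slot, insert $H+1$ copies of the guest, placing its edges in the selected cells of their slots. The result is an execution, so it has a schedule.

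For each point $x$ of this execution, define
$$\Phi_x(b)=\max\{\lambda(e)\mid e\text{ precedes }x\text{ and has an action }a\text{ with }(a,b)\in D\},$$
where $\max\emptyset=0$. By this definition and (ii), the level of each event fits between the values of $\Phi$ just before and just after it.

The vector $\Phi_x$ is nondecreasing in $x$, and changes at most $H|\Sigma|$ times. So each slot $p$ has a cell on which it is constant. Select such a cell, and let $\varphi_p$ be that constant.

Restrict the schedule to the threads of $\rho$. Then (R1) holds by monotonicity of $\Phi$. Suppose (R2) fails. The guest chosen for this plan and these thresholds was inserted $H+1$ times into the selected cells. By (i), one of these copies uses only integer levels. Each of its events in slot $p$ fits under $\varphi_p$. This contradicts the choice of the guest. ∎

### Proof of Lemma 4.8

For an integer level $j$, let $\mathrm{next}(\ell,j,\ell')$ be the least integer level $j'\ge j$ with the following property: some path of operations from $\ell$ to $\ell'$ can be given nondecreasing integer levels in $[j,j']$, with each operation at level $i$ belonging to $O_i$. Let it be $\infty$ if there is none. This function is monotone in $j$, and is computed by reachability in $\mathbb L\times\{0,\dots,k\}$.

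The actions of a guest determine its units, and the locations where they start and end. Process the units in order, starting from $\ell_{\mathsf{init}}$ and level $0$. Give each unit the maximum of:

- the value of $\mathrm{next}$ from the previous unit's end location and level to this unit's start location;
- the values $\varphi_p(a)$ for its events, where $a$ is the action and $p$ the slot.

By induction, every timed path as in (R2) gives each unit at least this level. Such a path therefore exists if and only if these levels are finite, they respect all upper bounds $\varphi_p(b)$ with $(a,b)\in D$, and $\mathrm{next}$ from the last unit to $\ell_{\mathsf{exit}}$ is finite.

A deterministic automaton checks this while reading the pairs (action, slot). It stores a location, and a lower and an upper bound on the current unit's level. The sequences of pairs arising from guests are the nonempty words of a nondeterministic automaton with states (location, slot). Condition (R2) says that all these words are accepted by the deterministic automaton. This is decidable in polynomial time. ∎

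### Proof of Lemma 4.9

**Normalization.** The effective operations divide $\sigma$ into at most $H+1$ *epochs*. A *piece* is a nonempty intersection of a unit with an epoch.

Fix a topological order of the units. Within each epoch, make the pieces contiguous and sort them in this order. Place each idle operation just before its thread's next piece in the epoch, or at the end of the epoch if there is none. The result is an execution that retains all pairs $e\to e'$. Hence any schedule of it is a schedule of $\sigma$.

Next, shorten each piece. Keep the first occurrence of each action and the last event, and erase loops between them. The piece now has polynomial length, and the same end points and set of actions. A schedule of the shortened execution gives one of the longer execution: restore each piece at its single level. Condition (ii) is preserved, because pieces are contiguous and their action sets are unchanged.

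We may thus assume that all pieces of $\sigma$ are contiguous and short.

**Stretches.** A *leader* is a thread that performs an effective operation. There are at most $H$ leaders. A *move* is an operation or a piece of a leader.

A thread's *anchor* is the location reached by its latest event, or $\ell_{\mathsf{init}}$ if there is none. Its *mode* is the pair of its current location and its anchor. The *link* of an event is the pair of the anchor just before it and its action.

For each leader and epoch, form a graph on modes. Its edges are the idle operations and the whole units that the leader performs in that epoch. These moves form a walk, so at most $|\mathbb L|^2$ of them connect different strongly connected components. A thread in the source mode of such an edge can perform the move at any time in the epoch, and reaches the target mode.

Mark the following moves:

- all moves that connect different components;
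- all effective operations;
- all pieces of leaders that are not whole units, of which there are at most two per leader and epoch.

The marked moves divide $\sigma$ into polynomially many *stretches*.

**Construction of $\rho$.** Consider a stretch. Each leader that moves in it follows a walk inside one component. Choose a closed walk in that component, starting at the leader's mode at the start of the stretch, that contains every link the leader uses in the stretch. There are at most $|\mathbb L|\cdot|\Sigma|$ links, so a walk of polynomial length suffices.

Let the *tour* $T$ be the concatenation of these closed walks. Let $R$ be the concatenation of the leaders' original walks with loops erased. Replace the stretch by
$$T^{2M}R,\qquad M=H|\Sigma|+H^2+1 .$$
Doing so for all stretches gives $\rho$. At every marked move and at the end, the object states and the leaders' modes are the same as in $\sigma$. So $\rho$ is an execution, and its length is polynomial.

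**Selecting tours.** Take a robust schedule of $\rho$. For each stretch, split $T^{2M}$ into $M$ consecutive pairs of tours. The threshold changes across at most $H|\Sigma|$ pairs. Each leader has events of different levels within at most $H$ pairs. Select a pair where neither happens.

For each event $e$ of a leader in $\sigma$, choose a *twin* $e^*$ in $\rho$, of the same leader and with the same link:

- if $e$ lies in a marked move, take the corresponding event;
- otherwise, take an event in the second tour of the pair selected for the stretch of $e$.

The *lead-in* of an event in a timed path is the sequence of operations since the previous event, or since the start. It leads from the anchor to the source of the action, so its end points depend only on the link. If $e$ is unmarked, the event of its leader preceding $e^*$ also lies in the selected pair. The whole lead-in of $e^*$ therefore has the integer level $\lambda(e^*)$.

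**Scheduling the leaders.** Keep the plan. For each leader with events, go through its events $e$ in $\sigma$. Concatenate the lead-in of $e^*$ and $e^*$ itself, with their levels. Finish with the operations after the last event of its timed path for $\rho$. Since links and final anchors agree, this is a path from $\ell_{\mathsf{init}}$ to $\ell_{\mathsf{exit}}$.

Its levels are nondecreasing. Indeed, let $d,e$ be consecutive events of the leader. If they lie in one stretch, then $d^*$, $e^*$ and the lead-in of $e^*$ have the same level. Otherwise $d^*$ precedes $e^*$ in $\rho$, so the lead-in of $e^*$ and $e^*$ itself have levels at least $\lambda(d^*)$.

Levels are also constant on units. A unit either lies within one stretch, or consists of marked pieces that still form a unit in $\rho$. Finally, non-integer levels occur only in lead-ins of marked events and in the final operations. Each of these is copied once, so (i) holds.

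**Scheduling the other threads.** For each stretch, choose the slot of $\rho$ at the start of its selected pair. Assign every step of a non-leader to the slot of its stretch. A non-leader with events thereby becomes a guest of $\rho$. Give it the timed path provided by (R2). This uses no non-integer levels.

It remains to check (ii) for events of different threads. Associate thresholds $\varphi^-(e)$ and $\varphi^+(e)$ with each event $e$ of $\sigma$. For a marked event, take those just before and just after its twin. For an event in a stretch, let both be the threshold of the chosen slot.

By (R1) and (R2), the level of $e$ fits between $\varphi^-(e)$ and $\varphi^+(e)$. If $e$ precedes $e'$ in $\sigma$, then $\varphi^+(e)\le\varphi^-(e')$. So if their actions $a,b$ satisfy $(a,b)\in D$, then
$$\lambda(e)\le\varphi^+(e)(b)\le\varphi^-(e')(b)\le\lambda(e').$$
We have constructed a schedule of $\sigma$. ∎

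## B Proofs for Section 5

For an interleaving $\tau$ of the constructed program, let $\tau^\circ$ be its projection to the actions of turns. Whether $\tau$ has a clash depends only on $\tau^\circ$.

**Lemma B.1.** *If some $\mathsf{wait}(h_j)$ completes in an execution, then its interleaving has a clash.*

*Proof.* Consider the first completion of a $\mathsf{wait}(h_j)$. By (S2), some thread $i$ performed $\mathsf{post}(h_j)$ earlier, after completing $\mathsf{wait}(g_j)$. By (S2) again, some thread $i'$ performed $\mathsf{post}(g_j)$ earlier still. Just before this $\mathsf{post}(h_j)$, thread $i'$ has not completed its $\mathsf{wait}(h_j)$. It is thus inside a loop attached for $X_j$, while $i$ is inside a loop attached for $Y_j$. So $i\ne i'$, and they clash. ∎

**Lemma B.2.** *Suppose no sequence covering $\tau^\circ$ has a clash, and a turn $\mathit{go}_{t_{\mathsf s}}$ begins in $\tau$ before a turn $\mathit{go}_{t_{\mathsf h}}$ ends. Then $\mathcal M$ halts.*

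*Proof.* There is no clash of kind 1, so $\tau^\circ$ is a sequence of uninterrupted turns. Two consecutive turns $s,s'$ belong to the same thread or satisfy $s\prec s'$. Otherwise $\mathsf{end}(s)$ and $\mathsf{begin}(s')$ could be swapped, giving a clash of kind 1.

Consider a turn $\mathit{go}_t$ of a thread $i$ that is followed, at some later time, by another $\mathit{go}$ turn. By kind 2, no other thread is ready or active during $\mathit{go}_t$. We determine the next four turns.

1. The first is $\mathit{ins}(t)$, or $\mathit{close}_t$ by $i$. In the latter case $i$ has finished, so the following turn must be a $\mathit{go}$ turn. But no thread is ready. Hence the first turn is $\mathit{ins}(t)$.
2. The second is some $\mathit{open}_{t'}$, or a decrement by a thread that has just incremented. The latter is a clash of kind 3 with $i$. Hence it is $\mathit{open}_{t'}$, by a new thread $i'$.
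3. The third is a $\mathit{close}$ turn, or $\mathit{go}_{t'}$ by $i'$. The latter is a clash of kind 2 with $i$. Since $i$ is the only active thread, the turn is $\mathit{close}_t$ by $i$.
4. The fourth is some $\mathit{go}_{t''}$ with $t\leadsto t''$. Since $i'$ is the only ready thread, $t''=t'$.

By induction, the turns from $\mathit{go}_{t_{\mathsf s}}$ to $\mathit{go}_{t_{\mathsf h}}$ follow a sequence of transitions and perform exactly their instructions. The number of threads at $\mathit{held}_k$ rises by one at $\mathit{inc}_k$ and falls by one at $\mathit{dec}_k$. It is zero at $\mathit{zero}_k$, by kinds 4 and 5. So the sequence is a halting run. ∎

### Proof of Theorem 5.2

**If $\mathcal M$ halts, the block is unsound.** Let $t_0,\dots,t_n$ be a halting run. Using a new control thread for each position, form the sequence of turns
$$\sigma=\mathit{open}_{t_0}\,\mathit{go}_{t_0}\ \prod_{m=1}^{n}\big(\mathit{ins}(t_{m-1})\ \mathit{open}_{t_m}\ \mathit{close}_{t_{m-1}}\ \mathit{go}_{t_m}\big)\ \mathit{close}_{t_n}.$$
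Increments and zero tests use new threads, and each $\mathit{dec}_k$ uses a thread at $\mathit{held}_k$. The counters start and end at zero, so all threads finish. The sequence $\sigma$ has no clash. Any two adjacent events of $\sigma$ are related by $\to$, so only $\sigma$ itself covers $\sigma$.

Add one thread for each of the branches $A,B,C$, and let $\tau=\sigma\,a_1\,b\,b'\,c\,a_2$. This is an interleaving by (S1): run the loops inside $\mathit{go}_{t_0}$ and $\mathit{go}_{t_n}$ that use $p$, and the loop at $\ell_B$, once each, and run $\mathsf{wait}(f)$ just before $c$.

Consider an execution of a representative of $\tau$. It has the same threads, since every branch contains an action. Its turns form $\sigma$, so by Lemma B.1 no $\mathsf{wait}(h_j)$ completes. The block is contiguous, and $c\to a_2$ and $a_1\to b$ hold in $\tau$. Hence $c$ precedes $b$. Before $c$, therefore, only the $C$-thread accesses $f$. By (S2), it cannot complete $\mathsf{wait}(f)$, a contradiction.

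**If $\mathcal M$ does not halt, the block is sound.** Take any execution. Let $\tau$ be its interleaving, and $w$ its sequence of operations on $f$.

For any $\sigma$ covering $\tau^\circ$, consider $\sigma$, followed by all events $c$, then all blocks one by one, and then all pairs $b\,b'$. This sequence is serial and covers $\tau$. We must realize it by an execution, for some choice of $\sigma$. All loops are optional, so the only required operations are the waits of the $C$-threads.

Suppose some $\sigma$ covering $\tau^\circ$ has a clash of kind $j$. At the clash, let the two threads perform $\mathsf{post}(g_j)$, $\mathsf{wait}(g_j)$, $\mathsf{post}(h_j)$ and $\mathsf{wait}(h_j)$. This is legal by (S1). The thread in $X_j$ may now apply arbitrary operations to $f$. Replay $w$ at this point: the $C$-threads perform their own operations, and the thread in $X_j$ performs all others. Take no other loops. The history of $f$ is the original one, and every $C$-thread completes its wait.

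Otherwise, no $\mathsf{wait}(h_j)$ completes in the given execution, by Lemma B.1. No $\mathsf{wait}(q)$ completes either. For if one did, two applications of (S2) would give a $\mathsf{post}(p)$ inside a turn $\mathit{go}_{t_{\mathsf s}}$, before the completion of a $\mathsf{wait}(p)$ inside a turn $\mathit{go}_{t_{\mathsf h}}$. Then $\mathcal M$ would halt by Lemma B.2.

So in this case all operations of $w$ belong to $C$-threads. Take $\sigma=\tau^\circ$, replay $w$ at the very beginning, and take no loops. In both cases, $\tau$ has a representative. ∎
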